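# A SHORT PROOF OF FULL-STEP ACCEPTANCE FOR LINESEARCH SEQUENTIAL QUADRATIC PROGRAMMING NEAR CRITICAL LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider sequential quadratic programming for sufficiently smooth equality-constrained problems, with Armijo linesearch for the $l_1$-penalty function. Suppose that a Lagrange multiplier is critical of order 1, that the Lagrange optimality system is 2-regular in some direction in the null space of its Jacobian, and that the Armijo parameter is below $3/4$. A theorem of Izmailov states that, from a starlike set of starting points and with a small enough tolerance in the descent test, the method keeps the true Hessian, eventually takes full steps, and converges with ratio $1/2$. The excluded directions form a thin set when the constraint Jacobian is nonzero. We give a short, self-contained proof of this theorem. The error is rescaled linearly along the null space and quadratically across it, and the iterates are then confined by one telescoping sum, whatever the stepsizes. The proof also shows that the usual lower bound on the penalty parameter suffices.

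**Key words:** equality-constrained optimization; critical Lagrange multiplier; 2-regularity; sequential quadratic programming; exact penalty function; unit stepsize; rescaling.

**AMS subject classifications:** 49M15, 65K05, 90C30, 90C55.

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are smooth. If the constraints are degenerate at a stationary point, Newton-type methods tend to approach so-called critical Lagrange multipliers, and do so only linearly [12, Section 7.1]. The pattern of this convergence is known from the theory of singular equations [3, 7, 14]: under 2-regularity, the error lines up with the null space of the Jacobian and is asymptotically halved at each step. Extrapolation can exploit this pattern [8], provided the globalization strategy leaves it intact.

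For linesearch on the residual of a general equation, eventual acceptance of the unit stepsize was proved by Fischer, Izmailov, and Solodov [6]; see [5] for weaker smoothness assumptions. For sequential quadratic programming (SQP) with the $l_1$-penalty function, the corresponding result is due to Izmailov [9, Theorem 3.1], and inequality constraints were taken up in [11]. The proof in [9] is the only one we know. It imports the local convergence theory of the pure Newton method and several lemmas from [6]. It also needs a long estimate showing that damped steps stay in a cone around a null direction.

This note proves the same theorem from Taylor's formula and linear algebra. Two devices make the argument short. First, we write the error as $tp+t^2q$, where $p$ lies in the null space, $q$ is orthogonal to it, and $t$ is an auxiliary scale that we are free to choose. At a step of length $\alpha$ we replace $t$ by exactly $(1-\alpha/2)t$. Then $p$ moves, and $\|q\|$ grows, by at most a constant times the decrease in $t$. These bounds telescope, and they give both confinement and convergence of directions. Second, we split the penalty function into the Lagrangian and a sublinear function of $h$. The Lagrangian part turns out to be negligible, and a single inequality then governs both short and full steps.

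Several ingredients come from earlier work. Treating the first step separately, as the step that brings the iterate near the null space, goes back to Griewank [7]. Comparing the range component of the error with the square of its null component is classical; see [4] and [13, Theorem 2.3]. That damped steps contract this quotient by about $(1-\alpha)/(1-\alpha/2)^2$ is the idea of [9, Lemma 3.6], which builds on [6]. The operator $G(d)$ below is the transpose of the 2-factor operator of $p$-regularity theory [2], and the splitting of the penalty function is standard in exact penalization [1]. What we add is the exactly updated scale and the proof organized around it. No result from these sources is used in the proof.

We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Euclidean, $l_1$, and $l_\infty$ norms, $\varphi'(x;\xi)$ for a directional derivative, and $d_x$ for the $\mathbb R^n$-component of $d\in\mathbb R^n\times\mathbb R^l$. A set $U$ is *starlike* with respect to $\bar u$ if $u\in U$ implies $\bar u+t(u-\bar u)\in U$ for all $t\in(0,1]$. A direction $d$ is *excluded* if $\bar u+td\notin U$ for all $t>0$.

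Section 2 describes the algorithm, the assumptions, and the splitting. Section 3 contains the proof and ends with the theorem. Section 4 collects some remarks.

## 2 Preliminaries

For $u=(x,\lambda)\in\mathbb R^n\times\mathbb R^l$ and $c>0$, let

$$L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad \Phi(u)=\Big(\frac{\partial L}{\partial x}(x,\lambda),\,h(x)\Big),\qquad \varphi_c(x)=f(x)+c\|h(x)\|_1 .$$

Thus $\Phi$ is the gradient of $L$. The SQP step with the true Hessian is a solution $v=(\xi,\eta)$ of the Newton system

$$\Phi(u)+\Phi'(u)v=0, \tag{2.1}$$

whose second block reads $h(x)+h'(x)\xi=0$. The following method is [9, Algorithm 2.1].

**Algorithm 2.1** The data are $u^0$, $\bar c>0$, $\rho>0$, and $\sigma,\theta\in(0,1)$. For $k=0,1,\dots$, do the following with $u=(x,\lambda)=u^k$.

1. Find a solution $v=(\xi,\eta)$ of (2.1). Declare failure if there is none.
2. Pick any $c=c_k$ with
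$$c\ge\|\lambda+\eta\|_\infty+\bar c. \tag{2.2}$$
3. Declare failure unless
$$\varphi_c'(x;\xi)\le-\rho\|\xi\|^2. \tag{2.3}$$
4. Let $\alpha_k$ be the first $\alpha$ among $1,\theta,\theta^2,\dots$ for which
$$\Delta(\alpha):=\varphi_c(x+\alpha\xi)-\varphi_c(x)-\sigma\alpha\varphi_c'(x;\xi)\le0. \tag{2.4}$$
5. Put $u^{k+1}=u^k+\alpha_kv$.

A failure corresponds to the situation in which a practical code would modify the Hessian. The theorem in [9] concerns the variant called Algorithm 2.1\*\* there, in which $\sigma<3/4$, $c_{-1}=0$, and

$$c_k=\max\Big\{c_{k-1},\ \frac{4(1-\sigma)\|\lambda+\eta\|_\infty+\|\lambda\|_\infty}{3-4\sigma}+\bar c\Big\}. \tag{2.5}$$

Since $4(1-\sigma)>3-4\sigma>0$, this choice satisfies (2.2).

Fix $\bar u=(\bar x,\bar\lambda)$ with $\Phi(\bar u)=0$, and put $J=h'(\bar x)$ and $H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)$. The following assumptions, which are those of [9, Theorem 3.1], are in force throughout.

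- **(A1)** $f$ and $h$ are three times differentiable near $\bar x$, and their third derivatives at $x$ differ from those at $\bar x$ by $O(\|x-\bar x\|)$.
- **(A2)** $\{\xi\in\ker J\mid H\xi\in\operatorname{im}J^\top\}=\operatorname{span}\{\bar\xi\}$ with $\|\bar\xi\|=1$.
- **(A3)** $\operatorname{rank}J=l-1$, and $b:=h''(\bar x)[\bar\xi,\bar\xi]\notin\operatorname{im}J$.

Assumption (A2) is criticality of order 1. Under (A2), assumption (A3) expresses 2-regularity of $\Phi$ at $\bar u$ in some direction in $\ker\Phi'(\bar u)$ [9, 10]. By (A3),

$$\kappa:=\min_{\xi\in\mathbb R^n}\|b+J\xi\|_1\in(0,\|b\|_1].$$

We now split the penalty function as

$$\varphi_c(x)=\bar L(x)+\psi_c(h(x)),\qquad \bar L(x)=L(x,\bar\lambda),\qquad \psi_c(y)=c\|y\|_1-\langle\bar\lambda,y\rangle .$$

Here $\bar L'(\bar x)=0$ and $\bar L''(\bar x)=H$, while $\psi_c$ is positively homogeneous and subadditive. Put $\mu=\bar c/(2\|\bar\lambda\|_\infty+\bar c)\in(0,1]$. If (2.2) holds and $\|\lambda+\eta-\bar\lambda\|_\infty\le\bar c/2$, then $c\ge\|\bar\lambda\|_\infty+\bar c/2$. Hence $c-\|\bar\lambda\|_\infty\ge\mu c\ge\bar c/2$, and

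$$\frac{\bar c}{2}\|y\|_1\le\mu c\|y\|_1\le\psi_c(y)\le2c\|y\|_1\qquad\forall\,y\in\mathbb R^l. \tag{2.6}$$

By subadditivity, $\psi_c$ is then Lipschitz-continuous with constant $2c$ in the $l_1$-norm.

**Lemma 2.1** *Let $x$ and $x+\xi$ be near $\bar x$, with $h(x)+h'(x)\xi=0$. Define*

$$m=\max_{\beta\in[0,1]}|\langle\bar L'(x+\beta\xi),\xi\rangle|,\qquad r(\alpha)=h(x+\alpha\xi)-h(x)-\alpha h'(x)\xi .$$

*Then for all $\alpha\in(0,1]$,*

$$\varphi_c'(x;\xi)\le m-\psi_c(h(x)),\qquad \Delta(\alpha)\le\psi_c(r(\alpha))-(1-\sigma)\alpha\,\psi_c(h(x))+2\alpha m. \tag{2.7}$$

**Proof.** We have $h(x+\alpha\xi)=(1-\alpha)h(x)+r(\alpha)$ with $r(\alpha)=o(\alpha)$. Therefore $\varphi_c'(x;\xi)=\langle\bar L'(x),\xi\rangle-\psi_c(h(x))$, which gives the first inequality. The second is the sum of

$$\begin{aligned}
\bar L(x+\alpha\xi)-\bar L(x)&\le\alpha m,\\
\psi_c(h(x+\alpha\xi))-\psi_c(h(x))&\le\psi_c(r(\alpha))-\alpha\psi_c(h(x)),\\
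-\sigma\alpha\varphi_c'(x;\xi)&\le\alpha m+\sigma\alpha\psi_c(h(x)).\qquad\blacksquare
\end{aligned}$$

## 3 Acceptance of the true Hessian and of the full step

Section 3.1 computes the Newton step in rescaled variables. Section 3.2 treats one iteration near the null space, Section 3.3 treats the initial iteration, and Section 3.4 combines them. All $O$-terms refer to $t\downarrow0$. They are uniform in $\alpha\in(0,1]$, in $c$, and over the compact set named in the lemma at hand.

### 3.1 2-regularity and the rescaled Newton step

Let $A=\Phi'(\bar u)$, $B=\Phi''(\bar u)$, $N=\ker A$, and let $\Pi$ be the orthogonal projector onto $N$. Since $\Phi$ is a gradient, $A$ is symmetric, and so is the trilinear form $\langle B[\cdot,\cdot],\cdot\rangle$.

Let $\zeta$ span $\ker J^\top=(\operatorname{im}J)^\perp$, and let $\bar\eta\in\operatorname{im}J$ solve $H\bar\xi+J^\top\bar\eta=0$. The subspace $N$ is given by the equations $H\xi+J^\top\eta=0$, $J\xi=0$. Hence (A2) and (A3) yield

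$$N=\operatorname{span}\{e^1,e^2\},\quad e^1=(\bar\xi,\bar\eta),\quad e^2=(0,\zeta),\qquad \langle H\bar\xi,\bar\xi\rangle=-\langle\bar\eta,J\bar\xi\rangle=0. \tag{3.1}$$

We consider directions $d\in\mathbb R^n\times\mathbb R^l$ satisfying

$$h''(\bar x)[d_x,\bar\xi]\notin\operatorname{im}J. \tag{3.2}$$

The nonsingularity assertion in the next lemma is the known 2-regularity criterion [9, Section 3.1].

**Lemma 3.1** *If $d$ satisfies (3.2), then $G(d)=A+B[d]\Pi$ is nonsingular, and $w(d)=\frac12G(d)^{-1}B[d,d]$ has the following properties.*

*(a) If $d\in N$, then $w(d)=d/2$.*

*(b) The $x$-component of $\Pi w(d)$ vanishes if and only if $h''(\bar x)[d_x,d_x]\in\operatorname{im}J$.*

**Proof.** By the definition of $\Phi$, we have $\langle B[d,a],e^2\rangle=\langle\zeta,h''(\bar x)[d_x,a_x]\rangle$ for every $a$. In particular, $\nu:=\langle B[d,e^1],e^2\rangle\neq0$ by (3.2). If $\Pi z=se^1+s'e^2$, then, as $\operatorname{im}A=N^\perp$,

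$$\langle G(d)z,e^2\rangle=s\nu. \tag{3.3}$$

Suppose that $G(d)z=0$. Then $s=0$, and by symmetry $0=\langle G(d)z,e^1\rangle=s'\nu$. So $\Pi z=0$ and $Az=0$, which forces $z=0$.

For $d\in N$ we have $G(d)d=B[d,d]$, proving (a). For $z=w(d)$, identity (3.3) becomes $2s\nu=\langle\zeta,h''(\bar x)[d_x,d_x]\rangle$. Since $(\Pi z)_x=s\bar\xi$, this proves (b). ∎

For $t>0$ define the scaling

$$S_t=t\,\Pi+t^2(I-\Pi),\qquad\text{so that}\quad S_{tt'}=S_tS_{t'} .$$

**Lemma 3.2** *Let $(d,q)$ range over a compact set on which $d$ satisfies (3.2). For all small $t>0$, system (2.1) at $u=\bar u+td+t^2q$ has a unique solution $v$, and*

$$u+v=\bar u+S_t\big(w(d)+O(t)\big). \tag{3.4}$$

**Proof.** By (A1) and Taylor's formula,

$$\Phi'(u)=A+tB[d]+O(t^2),\qquad \Phi'(u)(u-\bar u)-\Phi(u)=\tfrac12t^2B[d,d]+O(t^3).$$

Since $A\Pi=0$, the first relation gives $\Phi'(u)S_t=t^2(G(d)+O(t))$. After the substitution $u+v=\bar u+S_tz$ and division by $t^2$, system (2.1) therefore becomes

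$$(G(d)+O(t))\,z=\tfrac12B[d,d]+O(t).$$

The claim follows because $G(d)^{-1}$ is bounded on the compact set. ∎

In [9, Lemma 3.1], the null component of $u+v-\bar u$ is written as $\frac12\pi+O(\|u-\bar u\|^2)$, where $\pi$ is homogeneous in the displacement from $\bar u$. Comparison with (3.4) shows that $\pi(d)=2\Pi w(d)$.

### 3.2 Iterations near the null space

We decompose each $z\in\mathbb R^n\times\mathbb R^l$ as $z=p+q$ with $p\in N$ and $q\in N^\perp$, and we define $s\in\mathbb R$ by $p_x=s\bar\xi$. In this section, $Z$ is a compact set on which $s\ne0$, and

$$u=\bar u+S_tz=\bar u+tp+t^2q,\qquad z\in Z .$$

**Lemma 3.3** *There is $C>0$ such that the following holds for all $z\in Z$ and all small $t>0$. System (2.1) has a unique solution $v$, and $v=-\frac12tp+O(t^2)$. For each $\alpha\in(0,1]$ we have $u+\alpha v=\bar u+S_{t^+}(p^++q^+)$ with $p^+\in N$, $q^+\in N^\perp$, and*

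$$t^+=\Big(1-\frac\alpha2\Big)t,\qquad\|p^+-p\|\le C\alpha t,\qquad\|q^+\|\le\Big(1-\frac{\alpha^2}4\Big)\|q\|+C\alpha t. \tag{3.5}$$

**Proof.** By (A3), the direction $d=p$ satisfies (3.2). Lemmas 3.1(a) and 3.2 give the unique $v$, with $u+v=\bar u+S_t(p/2+O(t))$. Subtracting $u$ yields the formula for $v$. With $\beta=1-\alpha/2\in[1/2,1)$,

$$\begin{aligned}
u+\alpha v=(1-\alpha)u+\alpha(u+v)&=\bar u+S_t\big(\beta p+(1-\alpha)q+O(\alpha t)\big)\\
&=\bar u+S_{\beta t}\Big(p+\frac{1-\alpha}{\beta^2}\,q+O(\alpha t)\Big),
\end{aligned}$$

where we used $S_t=S_{\beta t}S_{1/\beta}$ and $\|S_{1/\beta}\|\le4$. Finally, $0\le(1-\alpha)/\beta^2=1-\alpha^2/(4\beta^2)\le1-\alpha^2/4$. ∎

**Lemma 3.4** *Let $\bar c>0$, $\rho\in(0,\bar c\kappa)$, $\sigma\in(0,3/4)$, and put $\bar\alpha=(1-\sigma)\mu\kappa/\|b\|_1\in(0,1)$. There is $\gamma>0$ such that for all $z\in Z$, all small $t>0$, and all $c$ satisfying (2.2):*

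*(a) inequality (2.3) holds;*

*(b) inequality (2.4) holds for every $\alpha\in(0,\bar\alpha]$;*

*(c) inequality (2.4) holds for $\alpha=1$ if $\|q\|\le\gamma$.*

**Proof.** Since $\lambda+\eta=\bar\lambda+O(t)$, the bounds (2.6) apply. Note also that $|s|$ is bounded away from zero on $Z$. We have

$$x=\bar x+ts\bar\xi+t^2q_x,\qquad\xi=-\tfrac12ts\bar\xi+O(t^2).$$

For $\beta\in[0,1]$ this gives $\bar L'(x+\beta\xi)=(1-\beta/2)\,ts\,H\bar\xi+O(t^2)$. Using $\langle H\bar\xi,\bar\xi\rangle=0$, $J\bar\xi=0$, and Taylor's formula, we obtain

$$m=O(t^3),\qquad h(x)=t^2y+O(t^3),\qquad r(\alpha)=\tfrac18\alpha^2t^2s^2b+O(\alpha^2t^3),$$

where $y=Jq_x+\frac12s^2b$. By the definition of $\kappa$, we have $\|y\|_1\ge\frac12\kappa s^2$.

Now (2.6) and (2.7) give $\varphi_c'(x;\xi)\le-\frac14\bar c\kappa s^2t^2+O(t^3)$, while $\|\xi\|^2=\frac14s^2t^2+O(t^3)$. This proves (a). Since $c\ge\bar c/2$, they also give

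$$\frac{\Delta(\alpha)}{\alpha t^2}\le\frac{\alpha s^2}8\,\psi_c(b)-(1-\sigma)\,\psi_c(y)+O(ct). \tag{3.6}$$

For (b), insert $\psi_c(b)\le2c\|b\|_1$ and $\psi_c(y)\ge\frac12\mu c\kappa s^2$. If $\alpha\le\bar\alpha$, the right-hand side of (3.6) is at most

$$c\Big(-\frac{1-\sigma}4\,\mu\kappa s^2+O(t)\Big),$$

which is negative for small $t$.

For (c), insert $\psi_c(y)\ge\frac12s^2\psi_c(b)-2c\|Jq_x\|_1$, and then $\psi_c(b)\ge\mu c\kappa$. If $\alpha=1$, the right-hand side of (3.6) is at most

$$c\Big(-\frac{3-4\sigma}8\,\mu\kappa s^2+2\|Jq_x\|_1+O(t)\Big),$$

which is negative for small $t$ and $\|q\|$. ∎

### 3.3 The iteration away from the null space

The next statement is [9, Lemma 3.8]. The idea of its proof is unchanged: the constraint residual is of first order and dominates all other terms.

**Lemma 3.5** *Let $\bar c>0$, $\rho>0$, $\sigma\in(0,1)$, and let $d$ satisfy (3.2) and $Jd_x\neq0$. For all small $t>0$ and all $c$ satisfying (2.2), the Newton step at $u=\bar u+td$ satisfies (2.3), and (2.4) with $\alpha=1$.*

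**Proof.** Lemma 3.2 gives $v=O(t)$. Thus (2.6) applies, and $m$, $r(1)$, and $\|\xi\|^2$ are all $O(t^2)$. Since $h(x)=tJd_x+O(t^2)$, we get from (2.7) that

$$\varphi_c'(x;\xi)\le-\tfrac12\bar c\,t\|Jd_x\|_1+O(t^2),\qquad\Delta(1)\le c\big(-(1-\sigma)\mu t\|Jd_x\|_1+O(t^2)\big).$$

Both assertions follow. ∎

### 3.4 Main result

Let $D$ be the cone of all $d\in\mathbb R^n\times\mathbb R^l$ such that

$$Jd_x\ne0,\qquad h''(\bar x)[d_x,\bar\xi]\notin\operatorname{im}J,\qquad h''(\bar x)[d_x,d_x]\notin\operatorname{im}J .$$

By Lemma 3.1(b), given the second condition, the third says that the $x$-component of $\pi(d)$ is nonzero. So the directions outside $D$ are exactly those that [9, Theorem 3.1] allows to be excluded. If $J\ne0$, they have measure zero, since by (A3) each of the three conditions fails only on a proper algebraic subset. If $J=0$, then $D$ is empty, and the theorem is vacuous here as in [9].

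**Theorem 3.1** *Assume that $\Phi(\bar u)=0$ and that (A1)–(A3) hold. Let $\bar c>0$, $\sigma\in(0,3/4)$, $\theta\in(0,1)$, and $\rho\in(0,\bar c\kappa)$.*

*Then there is a set $U$, starlike with respect to $\bar u$ and with no excluded direction in $D$, such that the following holds for every $u^0\in U$ and every choice of the penalty parameters subject to (2.2). Algorithm 2.1 never fails, each system (2.1) it meets is uniquely solvable, and $\alpha_k=1$ for all large $k$. Moreover, $u^k\to\bar u$,*

$$\lim_{k\to\infty}\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}=\frac12,$$

*and $(u^k-\bar u)/\|u^k-\bar u\|$ converges to a vector $(s\bar\xi,\,s\bar\eta+\widehat\eta)$ with $s\ne0$ and $\widehat\eta\in\ker J^\top$. In particular, under rule (2.5) the sequence $\{u^k\}$ is uniquely defined and has all these properties.*

**Proof.** Fix $d\in D$ with $\|d\|=1$. It suffices to find $\tau(d)>0$ such that the conclusions hold for $u^0=\bar u+td$ whenever $t\in(0,\tau(d)]$. The union of these segments is then the required set $U$.

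Decompose $w(d)=\bar p+\bar q$, with $\bar p_x=\bar s\bar\xi$. Lemma 3.1(b) gives $\delta:=|\bar s|/2>0$. The set

$$Z=\{p+q\mid p\in N,\ q\in N^\perp,\ \|p-\bar p\|\le\delta,\ \|q\|\le\|\bar q\|+\delta\}$$

is compact, and $|s|\ge\delta$ on it. Take $C$ and $\gamma$ from Lemmas 3.3 and 3.4 for this $Z$.

By Lemmas 3.2 and 3.5, for small $t$ the initial iteration succeeds with $\alpha_0=1$. Enlarging $C$ if necessary, we have

$$u^1=\bar u+S_{t_1}(p^1+q^1),\qquad t_1=t,\qquad\|p^1-\bar p\|\le Ct,\qquad\|q^1\|\le\|\bar q\|+Ct .$$

Choose $\tau(d)\le\delta/(3C)$ so small that this, as well as Lemmas 3.3 and 3.4, is valid for all scales in $(0,\tau(d)]$. Then $p^1+q^1\in Z$.

Suppose that $u^j=\bar u+S_{t_j}(p^j+q^j)$ with $p^j+q^j\in Z$ has been generated for $j=1,\dots,k$, with consecutive triples $(t_j,p^j,q^j)$ related by (3.5). Then $0<t_k\le t$. By Lemmas 3.3 and 3.4(a),(b), iteration $k$ succeeds with $\alpha_k\ge\theta\bar\alpha$, and (3.5) holds for the next triple. Since $\alpha_jt_j=2(t_j-t_{j+1})$,

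$$\sum_{j=1}^k\alpha_jt_j=2(t_1-t_{k+1})\le2t. \tag{3.7}$$

Summing the estimates in (3.5), we obtain $\|p^{k+1}-\bar p\|\le3Ct\le\delta$ and $\|q^{k+1}\|\le\|\bar q\|+\delta$. Thus $p^{k+1}+q^{k+1}\in Z$, and by induction the algorithm never fails.

As $\alpha_k\ge\theta\bar\alpha$, relations (3.5) show that $t_k\to0$ and

$$\|q^{k+1}\|\le\Big(1-\frac{(\theta\bar\alpha)^2}4\Big)\|q^k\|+Ct_k .$$

Hence $q^k\to0$. By Lemma 3.4(c), for all large $k$ we have $\alpha_k=1$, and so $t_{k+1}=t_k/2$.

Finally, (3.5) and (3.7) imply that $\sum_k\|p^{k+1}-p^k\|<\infty$. Therefore $p^k$ converges to some $p^*\in N$ with $\|p^*_x\|\ge\delta$, and

$$\frac{u^k-\bar u}{t_k}=p^k+t_kq^k\to p^*\ne0 .$$

In view of (3.1), this gives the remaining assertions. ∎

The proof must allow for damped steps, because a full initial step can be followed by a damped one, however close to $\bar u$ the method starts along a direction in $D$.

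**Example 3.1** Let $n=l=2$, $f=0$, $h(x)=(x_2+4x_1^2-4x_2^2,\ x_1^2)$, and $\bar u=0$. Assumptions (A1)–(A3) hold with $\bar\xi=(1,0)$ and $b=(8,2)$, and every $d$ with $d_x=(2,1)$ belongs to $D$. Start from $u^0=td$ with small $t>0$. Then $\alpha_0=1$ by Lemma 3.5, and the linearized constraints give

$$\xi^0=(-t,\,-t+O(t^2)),\qquad x^1=(t,\,O(t^2)),\qquad\xi^1=(-t/2,\,O(t^2)).$$

Since $h$ is quadratic, $h(x^k+\xi^k)=(4(\xi^k_1)^2-4(\xi^k_2)^2,\ (\xi^k_1)^2)$. Hence

$$\|h(x^1)\|_1=t^2+O(t^3),\qquad\|h(x^1+\xi^1)\|_1=\tfrac54t^2+O(t^3).$$

The full step at $x^1$ increases $\varphi_c=c\|h(\cdot)\|_1$ for every $c>0$, so $\alpha_1<1$.

## 4 Concluding remarks

Theorem 3.1 contains [9, Theorem 3.1] under the same assumptions and with the same excluded directions. It is slightly stronger in two respects. The penalty parameters need only satisfy (2.2), and need be neither monotone nor bounded. The threshold $\bar c\kappa$ for the tolerance $\rho$ is explicit. The restriction on $\sigma$ comes from comparing $1/8$ with $(1-\sigma)/2$ in (3.6), and [9, Example 3.2] shows that the constant $3/4$ cannot be increased.

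The condition $Jd_x\ne0$ is used only in Lemma 3.5, to accept the initial step. Whether it can be relaxed, a question raised in [9], is not settled here. We also do not treat multipliers that are critical of higher order.
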